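# A Staircase Law for Representation Multi-Task Learning with Adversarial Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-based multi-task learning (MTL) can tolerate a majority of contaminated tasks. Against the worst such tasks, however, existing guarantees fall back to the single-task rate and do not say whether anything is gained. We ask how many inlier tasks an adversary who sees their data can deprive of a given percentage gain. The answer moves in discrete steps. Consider $T$ tasks, a fixed contamination proportion, a fixed rank and a bounded signal-to-noise ratio. The minimax number of inliers that fail to save a fraction $g$ of their single-task squared error is of order $T^{1/\lceil 1/g\rceil}$, for noninteger $1/g$. If only $T^a$ tasks are inliers, with $1/a$ not an integer, the ratio of the minimax risk to the single-task risk converges to $1-1/\lfloor 1/a\rfloor$. Its possible values are $0,1/2,2/3,3/4,\ldots$, and the limit persists for rank $T^{o(1)}$. We determine the exact effect of inlier heterogeneity and attain the bounds with semidefinite programs of polynomial size. We also show that adaptation to the contamination proportion is impossible.

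## 1 Introduction

When the coefficients of many regression tasks lie near one low-dimensional subspace, estimating them together can be far more accurate than estimating them separately (Du et al., 2021; Tripuraneni et al., 2021). In a large collection, some tasks will be corrupted. They may also depend on the legitimate tasks: assays processed together share batch effects, and a participant in a federated system may see the other submissions before making its own.

Most theory requires the corrupted tasks to be a minority. Huang, Feng and Ying (2025) allow any contamination proportion $\varepsilon<1$ and count adversarial attacks among the outliers. Their robust and adaptive spectral method (RAS) absorbs the outliers into an enlarged representation. Its error bound is the smaller of two terms, one that grows with the rank of the outliers and the single-task rate.

An adversary can make the second term the operative one. In dimension $p$, a set of $p$ large, linearly independent outliers makes RAS return the single-task estimates. This raises a question that rates cannot answer. **Can some other method still guarantee the inliers a fixed percentage gain, and if so, for how many of them?**

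In this paper, we answer the question for outliers that may depend on the inlier data. For an exactly shared representation and under the conditions of Section 3, the results are as follows.

| Range of $g$ or $a$ | $(\frac12,1)$ | $(\frac13,\frac12)$ | $(\frac14,\frac13)$ | $(\frac1{d+1},\frac1d)$ |
|---|---|---|---|---|
| Inliers that can be denied a saving $g$, for fixed $\varepsilon$ | $T^{1/2}$ | $T^{1/3}$ | $T^{1/4}$ | $T^{1/(d+1)}$ |
| Minimax risk over single-task risk, with $T^a$ inliers | $0$ | $1/2$ | $2/3$ | $1-1/d$ |

For example, $T^{0.34}$ inliers hidden among $T$ adversarial tasks can halve their risk, while $T^{0.49}$ inliers can do no better. When the inliers deviate from the shared representation by $H$ times the single-task error, the saving $1/d$ becomes $1/\{d(1+H^2)\}$.

The main work lies in the upper bounds for $d\ge2$, where the inlier coefficients cannot be identified at the scale of the noise. Our algorithm shrinks each task toward a nearby center that is supported by many tasks. We prove that an adversary who corrupts such centers for many inliers necessarily creates a center with still more support. This can happen only $d$ times.

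### 1.1 Related Literature

Duan and Wang (2023) and Tian, Gu and Feng (2025) obtain rates for MTL with a small proportion of outliers, and Kim (2026) also treats a minority of outlier tasks. Tian, Li and Avella Medina (2026) allow outliers that depend on the clean data. For $\varepsilon<1/2$, they obtain rates that are minimax up to logarithms in a broad regime. We know of no earlier result giving the exact limiting risk under a data-dependent majority of outliers.

List-decodable learning also allows a majority of outliers (Charikar et al., 2017; Raghavendra and Yau, 2020; Bakshi and Kothari, 2021). It returns several candidates, whereas each of our tasks must commit to one estimate using data that the adversary has seen. Canonne et al. (2023) separate data-dependent from independent contamination in mean testing. Blanc and Valiant (2024) relate the two through subsampling, which does not give estimates for the discarded tasks.

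The closest lower bound is that of Steinhardt (2017). He uses the lines of a planar grid to show that a semi-random planted clique cannot be identified below the square root of the graph size. Our construction transfers this idea to regression and to grids of every dimension.

The upper bound uses several known tools. These are James–Stein shrinkage (James and Stein, 1961), moment relaxations (Lasserre, 2001) and their reweighting (Barak et al., 2017), and the three-part decomposition of strong regularity lemmas (Tao, 2007). Our measure of support is a relaxed Christoffel function (Lasserre and Pauwels, 2019). Ranking centers by level is reminiscent of the iterated weak limits of Chevalier and Hrushovski (2021).

### 1.2 Notations and Organization

We write $[T]=\{1,\ldots,T\}$ and $a\wedge b=\min\{a,b\}$. The Euclidean norm of a vector or tensor is $\|\cdot\|$, and the operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The orthogonal projector onto $V$ is $P_V$. Limits are taken as $T\to\infty$, and constants in $\lesssim$ and $\asymp$ may depend on parameters declared fixed.

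Section 2 gives the model and the algorithm. Section 3 states the upper and lower bounds, Section 4 treats adaptivity, and Section 5 concludes. Proofs are in the Appendix.

## 2 Problem Setup and Algorithm

### 2.1 Problem Setup

There are $T$ tasks with $n$ observations each. An unknown set $S\subseteq[T]$ contains $m=(1-\varepsilon)T$ inlier tasks. These tasks are mutually independent and satisfy
$$
y_i^{(t)}=(x_i^{(t)})^\top\beta^{(t)*}+\epsilon_i^{(t)},\qquad i\in[n],\quad \beta^{(t)*}\in\mathbb R^p .
$$
The data of the other tasks are arbitrary and may depend on the inlier data. Put $\sigma^2=p/n$.

**Assumption 1.** For $t\in S$, the covariates are i.i.d., centered and sub-Gaussian. Their covariance $\Sigma^{(t)}$ has eigenvalues bounded away from zero and infinity, and $\operatorname{tr}\{(\Sigma^{(t)})^{-1}\}=p$. The errors are i.i.d., centered, sub-Gaussian, of variance one, and independent of the covariates. The constants in these conditions are fixed and admit standard Gaussian covariates and errors.

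**Assumption 2.** For some subspace $V$ of dimension at most $r$, where $r\ge1$, every $t\in S$ satisfies
$$
\operatorname{dist}(\beta^{(t)*},V)\le H\sigma,\qquad \|\beta^{(t)*}\|\le\zeta\sigma .
$$

**Assumption 3.** The number $H\ge0$ is fixed, $n/p\to\infty$, and $T\le p^{q-1}$ for a fixed integer $q\ge2$.

**Remark.** The trace condition gives every inlier the same single-task squared error $(1+o(1))\sigma^2$. The similarity condition of Huang, Feng and Ying, with parameter $h$, implies Assumption 2 with $\zeta\sigma=\max_{t\in S}\|\beta^{(t)*}\|$ and $H=h\zeta$. We need neither task diversity nor a bound on the rank of the outliers.

The relative loss of task $t$ is $\ell_t=\|\widehat\beta^{(t)}-\beta^{(t)*}\|^2/\sigma^2$. We study
$$
\mathcal V(g)=\inf_{\widehat\beta}\sup\ \mathbb E\,\big|\{t\in S:\ell_t>1-g\}\big|,
\qquad
\mathcal R=\inf_{\widehat\beta}\sup\ \mathbb E\,\frac1m\sum_{t\in S}\ell_t .
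$$
The suprema are over all sets $S$ of size $m$ and all joint laws satisfying Assumptions 1–2.

### 2.2 Our Algorithm: Multi-Level Shrinkage

Let $\widehat\beta^{(t)}_{\rm st}$ be the minimum-norm least squares estimate, and put $b_t=\widehat\beta^{(t)}_{\rm st}/\sigma$. For an inlier, the noise $z_t=b_t-\beta^{(t)*}/\sigma$ has norm close to one. James–Stein shrinkage toward a center $c$ saves the fraction $1/\|b_t-c\|^2$ of the error, provided that $c$ is uncorrelated with $z_t$. We therefore look for a nearby center that is expensive to corrupt.

To make the search convex, we use the usual relaxation of a probability distribution over centers.

**Definition 1 (Pseudo-expectation).** Let $D\ge2$ be even. A degree-$D$ pseudo-expectation on the ball with center $b$ and radius $\rho$ is a linear functional $L$ on polynomials in $w\in\mathbb R^p$ of degree at most $D$ such that
$$
L[1]=1,\qquad L[f^2]\ge0,\qquad L\big[f^2(\rho^2-\|w-b\|^2)\big]\ge0
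$$
whenever the argument has degree at most $D$. It acts on tensors entrywise.

Fix an integer $d\ge1$, an accuracy $\eta\in(0,1)$ and a radius $R_0\ge1$. Let $C_*$ be a sufficiently large constant depending only on $(d,q,\eta,H,R_0)$. Define
$$
s^2=1+H^2+\eta,\qquad R=R_0+H+2,\qquad M=(5T)^{1/(d+1)},
$$
$$
j_k=2q(d+1-k),\qquad \tau_k=\tfrac12C_*^{\,k-d-1},\qquad \Phi_j(w)=(1,w)^{\otimes j},
$$
with $\Phi_0=1$.

**Definition 2 (Witness).** For $0\le k\le d+1$, a level-$k$ witness for task $t$ is a pair $(L,a)$ with three properties.

- **(W1)** $L$ is a degree-$(2j_k+2)$ pseudo-expectation on the ball with center $b_t$ and radius $s\sqrt k$.
- **(W2)** $a\in\mathbb R^T$ satisfies $\|a\|^2\le M^{-k}$, and $a_u=0$ whenever $\|b_u-b_t\|>2kR$.
- **(W3)** $\big\|L[\Phi_{j_k}(w-b_t)]-\sum_ua_u\Phi_{j_k}(b_u-b_t)\big\|\le\tau_k$.

Its center is $L[w]$.

Informally, a level-$k$ center lies within squared distance $ks^2$ of the task, and its moments can be reproduced by weights spread over $M^k$ tasks. Every task has a level-zero witness, given by evaluation at $b_t$ and the $t$-th coordinate vector.

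> **Algorithm 1: Multi-Level Shrinkage (MLS)**
>
> **Input:** The data and the parameters $d,q,\eta,H,R_0$.
>
> **Step 1 (Single-task regression).** Compute $b_t$ for every $t\in[T]$.
>
> **Step 2 (Center selection).** For each $t$, find the largest $\widehat k_t\le d$ at which a witness exists. Take a witness of that level minimizing $L\|w-b_t\|^2$, and let $c_t$ be its center.
>
> **Step 3 (Shrinkage).** Output
> $$\widehat\beta^{(t)}=\sigma\left\{b_t-\frac{b_t-c_t}{\max(1,\|b_t-c_t\|^2)}\right\}.$$

**Remark.** Step 2 consists of at most $(d+1)T$ semidefinite programs, each of size polynomial in $T$ and $p^{qd}$. We treat them as exactly solvable. The exponent does not depend on $\eta$, and the algorithm does not use $r$. Step 3 moves no estimate by more than $\sigma$, so outliers that follow a linear model keep their single-task rate.

## 3 Theoretical Guarantees

We begin with the deterministic fact behind the algorithm: many corrupted centers of one level produce a center of the next.

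**Proposition 1.** Let $\dim V\le r$, $\mu\in V$ and $G\subseteq[T]$. Suppose that vectors $(z_t)_{t\in G}$ and the points $b_t$ satisfy
$$
\|b_t-\mu\|\le R,\qquad \operatorname{dist}^2(b_t,V)\le s^2,\qquad \|z_t\|^2\le2\qquad(t\in G),\tag{1}
$$
$$
\sum_{t\in G}\langle z_t,v\rangle^{4q}\le(4^q+1)\|v\|^{4q}\qquad(v\in\mathbb R^p).\tag{2}
$$
Let $0\le k\le d$, and suppose that every $t\in G$ has a level-$k$ witness whose center satisfies $\langle z_t,c_t-\mu\rangle>\eta$. If $|G|\ge(2r)^{C_1}M$, then some $t\in G$ has a level-$(k+1)$ witness. The constant $C_1$ depends only on $(d,q,\eta,H,R_0)$ and $C_*$.

No witness of level $d+1$ exists, because there are too few tasks to support one. This gives the error bound for MLS. Put $\mathcal N=1$ if $\zeta\le R_0$, and $\mathcal N=(3\zeta/R_0)^r$ otherwise.

**Theorem 2.** Let Assumptions 1–3 hold. For all large $T$, with probability at least $1-T^{-2}$, the following holds simultaneously for every choice of the outlier data. All inliers have $\ell_t\le6$, and all but at most
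$$
\mathcal N\,(2r)^{C_2}\,T^{1/(d+1)}
$$
of them have
$$
\ell_t\le1-\frac1{d(1+H^2)}+8\eta .
$$
The constant $C_2$ depends on the same quantities as $C_1$.

The number of exceptions involves neither $\varepsilon$ nor the rank of the outliers. The next result shows that both its exponent and the constant in the loss are sharp.

**Theorem 3.** Let Assumption 3 hold, fix $d\ge1$, and let $\zeta^2\ge d(1+H^2)$. Let $r'\le r$ and $K$ be positive integers with
$$
r'K\le m,\qquad r'(K^d-K)\le T-m .
$$
Then, for every fixed $g>1/\{d(1+H^2)\}$,
$$
\mathcal V(g)\ge(1-o(1))\frac{r'K}{d},
\qquad
\mathcal R\ge\frac{r'K}{m}\left\{1-\frac1{d(1+H^2)}-o(1)\right\}.
$$

We now combine the two theorems.

**Corollary 4.** Let Assumption 3 hold, let $r$ and $\zeta$ be fixed, and let $\varepsilon$ be bounded away from zero. Fix $g\in(0,1)$ such that $1/\{g(1+H^2)\}$ is not an integer, and let $D$ be its ceiling. If $\zeta^2\ge D(1+H^2)$, then
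$$
\mathcal V(g)\asymp m\wedge T^{1/D}.
$$

**Corollary 5.** Let Assumption 3 hold, and let $m=T^{a+o(1)}$ with $1/(d+1)<a<1/d$. Suppose that $r=T^{o(1)}$ and $\zeta^2\ge d(1+H^2)$. Suppose also that either $\zeta$ is bounded or $r\log\zeta=o(\log T)$. Then
$$
\mathcal R\longrightarrow1-\frac1{d(1+H^2)} .
$$

For $d=1$ the limit is $H^2/(1+H^2)$, the classical constant for a ball with known center (Pinsker, 1980). The adversary thus divides the available saving by the integer $\lfloor\log T/\log m\rfloor$.

The condition $r=T^{o(1)}$ cannot be relaxed to a positive power of $T$. If $r=T^c$ with $0<c<1/(d+1)$ and $\zeta$ is large enough, apply Theorem 3 with $d+1$ in place of $d$, $r'=r$ and $K=\lfloor m/r\rfloor$. The risk then reaches the next step whenever $a(d+1)<1+cd$.

**Remark.** In the construction for Theorem 3, each active outlier is on its own a valid Gaussian regression task. The harm comes from noise components shared across tasks, as with batch effects. In Corollary 5 all inliers are attacked. In Corollary 4, with $\varepsilon$ fixed, the attacked inliers are a subgroup with its own direction in $V$.

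**Remark.** The steps disappear when the outliers are independent of the inliers. Take $H=0$ and fix $r$, $\zeta$ and an integer $J$. For task $t$, select the average of $J$ other points $b_u$ that is closest to $b_t$. There are at most $T^J$ candidates, all independent of task $t$, so the selected one has error within $o(1)$ of the best. All but $O(1)$ inliers have $J$ other inliers with coefficients within $\sigma/\sqrt J$, and hence have $\ell_t\le4/J+o(1)$. Only $O(1)$ inliers can then be denied any fixed saving $g<1$.

## 4 Implications for Adaptivity and Negative Transfer

RAS does not need the contamination proportion, while MLS needs the step $d$. This requirement cannot be removed.

**Proposition 6.** Let Assumption 3 hold with $H=0$, let $\zeta^2\ge2$, and let $m_1m_2\le T$. For any one estimator, let $\mathcal R_i$ be its worst-case average relative risk when $|S|=m_i$. Then
$$
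\sqrt{\mathcal R_1}+\sqrt{\mathcal R_2}\ge\sqrt2-o(1).
$$

For $m_1=\lfloor T^{0.6}\rfloor$ and $m_2=\lfloor T^{0.4}\rfloor$, Corollary 5 gives the minimax limits $0$ and $1/2$. An estimator attaining the first has $\mathcal R_2\ge2-o(1)$, which is twice the single-task risk. Protection against negative transfer at the level of rates therefore does not extend to constants.

## 5 Discussion

An adversarial majority does not remove the benefit of MTL. It reduces the benefit in steps, at the points where the number of tasks passes successive powers of the number of inliers.

Three cases remain open: the transitions at $T\asymp m^d$, the proportional regime $n\asymp p$, and ranks or signal-to-noise ratios that grow polynomially in $T$. Our constants and semidefinite programs are large, so MLS establishes what is attainable and is not yet a practical replacement for RAS.

## Appendix A: Proof of Results in Sections 3 and 4

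### A.1 Proof of Proposition 1

In this proof, $C$ denotes constants depending only on $(d,q,\eta,H,R_0)$. In particular, they do not depend on $C_*$.

Definition 2 is translation invariant and $\mu\in V$, so we may take $\mu=0$. Write $j=j_{k+1}=j_k-2q$ and $\tau=\tau_k$. Let $(L_t,a_t)$ be the given witnesses.

The linear map $A_v(w_0,w)=(w_0,w-w_0v)$ has inverse $A_{-v}$ and norm at most $1+\|v\|$. Moreover, $\Phi_i(w-v)=A_v^{\otimes i}\Phi_i(w)$. Moving the origin in (W3) between $b_t$ and $0$ therefore costs at most a factor $C$. In particular,
$$
\Big\|L_t[\Phi_{j_k}(w)]-\sum_ua_{tu}\Phi_{j_k}(b_u)\Big\|\le C\tau .\tag{3}
$$

**Step 1: Reweighting by the noise.** By Lemma 8(ii), $\pi_t:=L_t[\langle z_t,w\rangle^{2q}]\ge\eta^{2q}$. Define
$$
L_t'[f]=\frac{L_t[\langle z_t,w\rangle^{2q}f]}{\pi_t},
\qquad
a_{tu}'=\frac{a_{tu}\langle z_t,b_u\rangle^{2q}}{\pi_t}.
$$
The multiplier is a square. Hence $L_t'$ is a pseudo-expectation on the same ball, of degree $2j_k+2-2q\ge2j+2$. Contract $2q$ tensor factors in (3) with $(0,z_t)$ and divide by $\pi_t$. This gives
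$$
\Big\|L_t'[\Phi_j(w)]-\sum_ua_{tu}'\Phi_j(b_u)\Big\|\le C\tau .\tag{4}
$$

**Step 2: Choosing a subspace.** Let $\Gamma=|G|^{-1}\sum_{t\in G}L_t'[ww^\top]$. This matrix is positive semidefinite, and $\operatorname{tr}\Gamma\le C$ by Lemma 8(iii). Put
$$
I_0=\lceil\tau^{-2}\rceil,\qquad n_0=0,\qquad n_{i+1}=I_0(1+r+n_i)^{j+1}.
$$
Let $V_i$ be the span of $V$ and the leading $n_i$ eigenvectors of the compression of $\Gamma$ to $V^\perp$. If there are fewer than $n_i$ eigenvectors, take all of them.

By the pigeonhole principle, some $i<I_0$ satisfies $\operatorname{tr}\{(P_{V_{i+1}}-P_{V_i})\Gamma\}\le C\tau^2$. Fix this $i$ and put
$$
Q=P_{V_i},\qquad Q_1=P_{V_{i+1}}-P_{V_i},\qquad Q_2=I-P_{V_{i+1}},\qquad \kappa=(1+r+n_i)^j .
$$
Every eigenvalue after the first $n_{i+1}$ is at most $\operatorname{tr}\Gamma/n_{i+1}$. Therefore
$$
\operatorname{tr}(Q_1\Gamma)\le C\tau^2,\qquad \|Q_2\Gamma Q_2\|_{\rm op}\le C\tau^2/\kappa .\tag{5}
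$$
The recursion runs for at most $I_0$ steps. Thus $\kappa\le(2r)^{C'}$, where $C'$ depends only on $j$ and $\tau$.

**Step 3: Decomposing the moments.** Let $E$ and $E_0$ be the matrices with columns $L_t'[\Phi_j(w)]$ and $L_t'[\Phi_j(Qw)]$, respectively, for $t\in G$. The columns of $E_0$ lie in $(\mathbb R\oplus V_i)^{\otimes j}$, so $\operatorname{rank}E_0\le\kappa$. The identity
$$
\Phi_j(w)-\Phi_j(Qw)=\sum_{l=1}^j(1,Qw)^{\otimes(l-1)}\otimes(0,Q_1w+Q_2w)\otimes(1,w)^{\otimes(j-l)}
$$
gives $E=E_0+E_1+E_2$, where $E_1$ and $E_2$ collect the terms containing $Q_1$ and $Q_2$. We claim that
$$
\|E_1\|_F^2\le C|G|\tau^2,\qquad \|E_2\|_{\rm op}^2\le C|G|\tau^2/\kappa .\tag{6}
$$

Both matrices vanish if $j=0$. Otherwise it suffices to treat each $l$ separately. After reordering tensor factors, the $l$-th terms are $Q_1w\otimes\Psi(w)$ and $Q_2w\otimes\Psi(w)$. Here $\|\Psi(w)\|^2$ is a product of $j-1$ factors, each equal to $1+\|Qw\|^2$ or $1+\|w\|^2$. Repeated use of Lemma 8(iii) gives
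$$
L_t'[f\,\|\Psi\|^2]\le CL_t'[f]
$$
for every quadratic sum of squares $f$.

For the first term, Lemma 8(i) now yields
$$
\sum_t\big\|L_t'[Q_1w\otimes\Psi]\big\|^2\le C\sum_tL_t'\|Q_1w\|^2=C|G|\operatorname{tr}(Q_1\Gamma).
$$
For the second, let $A$ be a matrix with $\|A\|_F=1$. By Lagrange's identity, $\|A^\top Q_2w\|^2\|\Psi\|^2-\langle A^\top Q_2w,\Psi\rangle^2$ is a sum of squares. Hence
$$
\sum_t\big\langle A,L_t'[Q_2w\otimes\Psi]\big\rangle^2
\le C\sum_tL_t'\|A^\top Q_2w\|^2
\le C|G|\,\|Q_2\Gamma Q_2\|_{\rm op}.
$$
Together with (5), these bounds prove (6).

**Step 4: Pooling the witnesses.** Let $\Pi$ be the orthogonal projector in $\mathbb R^G$ onto the row space of $E_0$. Let $F$ have columns $\sum_ua_{tu}'\Phi_j(b_u)$. Since $E_0\Pi=E_0$, equations (4) and (6) give
$$
\|F\Pi-E_0\|_F\le\|F-E\|_F+\|E_1\|_F+\sqrt\kappa\,\|E_2\|_{\rm op}\le C\sqrt{|G|}\,\tau .
$$
Also $\operatorname{tr}\Pi\le\kappa$. By Markov's inequality, there is a $t\in G$ for which $\Pi_{tt}\le4\kappa/|G|$ and the $t$-th column of $F\Pi-E_0$ has norm at most $C\tau$. For this task, define
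$$
L''[f]=L_t'[f(Qw)],\qquad a_u''=\sum_{t'\in G}\Pi_{tt'}a_{t'u}' .
$$
We check that $(L'',a'')$ is a level-$(k+1)$ witness.

For (W1), use the identity
$$
(k+1)s^2-\|Qw-b_t\|^2
=\big(ks^2-\|w-b_t\|^2\big)+\|(I-Q)(w-b_t)\|^2+\big(s^2-\|(I-Q)b_t\|^2\big).
$$
The first term is the constraint satisfied by $L_t'$, and the second is a sum of squares. The third is nonnegative by (1), since $V\subseteq V_i$.

For (W3), the $t$-th column of $F\Pi-E_0$ equals $\sum_ua_u''\Phi_j(b_u)-L''[\Phi_j(w)]$. After the origin is moved to $b_t$, its norm is at most $C\tau$. This constant does not depend on $C_*$. Choosing $C_*\ge C$ makes the norm at most $\tau_{k+1}$.

For (W2), suppose $a_{t'u}\ne0$ for some $t'\in G$. Then $\|b_u-b_t\|\le2(k+1)R$, which gives the support condition, and $\|b_u\|\le(2k+1)R$. By Cauchy–Schwarz and (2),
$$
\|a''\|^2
\le\eta^{-4q}\sum_u\Big(\sum_{t'}\Pi_{tt'}^2a_{t'u}^2\Big)\Big(\sum_{t'}\langle z_{t'},b_u\rangle^{4q}\Big)
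\le C\,\Pi_{tt}M^{-k}
\le\frac{4C\kappa}{|G|}M^{-k}.
$$
This is at most $M^{-k-1}$ when $|G|\ge(2r)^{C_1}M$ and $C_1$ is large enough. ∎

### A.2 Proof of Theorem 2

The ball of radius $\zeta$ in $V$ has an $R_0$-net of at most $\mathcal N$ points. Assign to each inlier a net point $\mu_t$ within $R_0$ of $P_V\beta^{(t)*}/\sigma$. These points are nonrandom, and $\|\beta^{(t)*}/\sigma-\mu_t\|\le R_0+H$.

Work on the event of Lemma 7, which involves only inlier data. Conditions (1) and (2) then hold for every set of inliers with a common net point. Since Step 3 of the algorithm moves $b_t$ by at most one, $\ell_t\le(\sqrt2+1)^2<6$ for every inlier.

No task has a level-$(d+1)$ witness. At that level, (W3) reads $|1-\sum_ua_u|\le1/2$. It forces $\|a\|^2\ge1/(4T)$, whereas (W2) requires $\|a\|^2\le1/(5T)$.

Call an inlier *bad* if $\langle z_t,c_t-\mu_t\rangle>\eta$. Fix a net point $\mu$ and a level $k\le d$, and let $G$ consist of the bad inliers with $\mu_t=\mu$ and $\widehat k_t=k$. None of them has a level-$(k+1)$ witness. Proposition 1 therefore gives $|G|<(2r)^{C_1}M$. Summing over $\mu$ and $k$, there are at most
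$$
(d+1)\mathcal N(2r)^{C_1}M\le\mathcal N(2r)^{C_2}T^{1/(d+1)}
$$
bad inliers.

For any other inlier, put $v=b_t-c_t$ and $\lambda=1/\max(1,\|v\|^2)$. Lemma 8(i) gives $\|v\|^2\le ds^2$, so $1/(ds^2)\le\lambda\le1$. By Lemma 7,
$$
\langle z_t,v\rangle=\|z_t\|^2+\langle z_t,\beta^{(t)*}/\sigma-\mu_t\rangle-\langle z_t,c_t-\mu_t\rangle\ge1-3\eta .
$$
Using $\lambda^2\|v\|^2\le\lambda$, we conclude that
$$
\ell_t=\|z_t-\lambda v\|^2
\le1+\eta-2\lambda(1-3\eta)+\lambda
\le1-\frac1{ds^2}+7\eta
\le1-\frac1{d(1+H^2)}+8\eta . \qquad\blacksquare
$$

### A.3 Proof of Theorem 3

**The construction.** Fix $\omega\in(0,1)$, and first take $r'=1$. Index $K^d$ tasks by $t=(t_1,\ldots,t_d)\in[K]^d$. For $l\in[d]$ and $i\in[K]$, draw independently
$$
\nu_{l,i}\sim N(0,\omega I_p/n),\qquad \delta_{l,i}\sim N(0,\omega H^2I_p/n).
$$
Put $\xi_{l,i}=\nu_{l,i}+\delta_{l,i}$ and $\Xi_t=\sum_l\xi_{l,t_l}$. Give each task an independent standard Gaussian design $X_t\in\mathbb R^{n\times p}$ and an independent $\chi_t\sim N(0,I_n)$. Define
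$$
\beta_{t,l}=\Xi_t-\nu_{l,t_l},\qquad
e_{t,l}=X_t\nu_{l,t_l}+\Big(I_n-\frac\omega nX_tX_t^\top\Big)^{1/2}\chi_t .
$$
If $\|X_t\|_{\rm op}^2>n/\omega$, set $e_{t,l}=\chi_t$ instead.

A *scenario* is a direction $l$ together with a grid line in that direction. In this scenario, every grid task reports $(X_t,\ X_t\beta_{t,l}+e_{t,l})$, and the $K$ tasks on the line are inliers.

For general $r'$, take $r'$ independent copies of the grid and use the same line in each. Add $m-r'K$ Gaussian inliers with coefficient zero, and give any remaining tasks fixed data. These additional tasks are the same in all scenarios. The conditions on $r'$ and $K$ ensure that $T$ tasks suffice.

**Each scenario is admissible.** On the inlier line,
$$
\beta_{t,l}=\sum_{l'\ne l}\xi_{l',t_{l'}}+\delta_{l,t_l}.
$$
The first term is constant along the line. Let $V$ be the span of these terms over the $r'$ copies. The coefficients do not involve $\nu_{l,1},\ldots,\nu_{l,K}$. Given the coefficients and the designs, the inlier errors $e_{t,l}$ are thus independent $N(0,I_n)$ vectors. Assumption 1 therefore holds conditionally on the coefficients.

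Let $\Omega_0$ be the event that

1. $\|X_t\|_{\rm op}^2\le n/\omega$ for every grid task; and
2. all squared norms and pairwise inner products of the vectors $\nu_{l,i}$ and $\delta_{l,i}$ are within $\sigma^2(\log T/p)^{1/4}$ of their expectations.

We have $\mathbb P(\|X_t\|_{\rm op}>\sqrt n+\sqrt p+x)\le e^{-x^2/2}$, $p=o(n)$ and $\log T=o(p)$. Together with chi-square tail bounds, this gives $\mathbb P(\Omega_0)\to1$.

On $\Omega_0$ and for large $T$, we have $\|\delta_{l,i}\|\le H\sigma$ and $\|\beta_{t,l}\|^2\le d(1+H^2)\sigma^2$. So Assumption 2 holds in every scenario. By conditioning on the coefficients, the worst-case expectation of any nonnegative loss is at least its expectation restricted to $\Omega_0$ under a randomly chosen scenario.

**The scenarios have the same data.** On $\Omega_0$, the response of task $t$ is
$$
X_t\Xi_t+\Big(I_n-\frac\omega nX_tX_t^\top\Big)^{1/2}\chi_t
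$$
in every scenario. Let $\widehat\beta^{(t)}$ be any estimator evaluated at these common data, and put $v_t=\Xi_t-\widehat\beta^{(t)}$. When $t$ is an inlier in direction $l$, its relative loss is
$$
\ell_{t,l}=\|v_t-\nu_{l,t_l}\|^2/\sigma^2 .\tag{7}
$$

Write $\nu_{l,i}=\xi_{l,i}/(1+H^2)+\gamma_{l,i}$. The vectors $\gamma_{l,i}$ are isotropic Gaussian, and zero if $H=0$. They are independent of all the $\xi$'s, the designs and the $\chi$'s, and hence of $v_t$. There is therefore an event $\Omega\subseteq\Omega_0$ of probability $1-o(1)$ on which, uniformly in $(t,l)$,
$$
\|v_t-\nu_{l,t_l}\|^2\ge(1-o(1))\left\{\Big\|v_t-\frac{\xi_{l,t_l}}{1+H^2}\Big\|^2+\|\gamma_{l,t_l}\|^2\right\}.
$$
On $\Omega_0$, we have $\|\gamma_{l,i}\|^2/\sigma^2=\omega H^2/(1+H^2)+o(1)$. The average over $l$ of the other term is minimized when $v_t$ is the mean of the $d$ nearly orthogonal vectors $\xi_{l,t_l}/(1+H^2)$. Its minimum is $\sigma^2\{\omega(1-1/d)/(1+H^2)+o(1)\}$. Thus, on $\Omega$, every grid task satisfies
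$$
\frac1d\sum_{l=1}^d\ell_{t,l}\ge\omega\left\{1-\frac1{d(1+H^2)}\right\}-o(1).\tag{8}
$$

Choose the scenario uniformly at random. A uniform point on its line then gives a uniform pair $(t,l)$. Averaging (8) and letting $\omega\uparrow1$ proves the bound on $\mathcal R$.

For $\mathcal V(g)$, take $\omega$ so close to one that the right side of (8) eventually exceeds $1-g$. On $\Omega$, each grid task then has $\ell_{t,l}>1-g$ for at least one of the $d$ directions. The expected number of such inliers is at least $(1-o(1))r'K/d$. ∎

### A.4 Proof of Corollaries 4 and 5

For Corollary 4, apply Theorem 3 with $d=D$, $r'=1$ and $K=m\wedge\lfloor(\varepsilon T)^{1/D}\rfloor$. This gives the lower bound, since $g>1/\{D(1+H^2)\}$.

The upper bound $m$ is trivial and settles the case $D=1$. For $D\ge2$, we have $g<1/\{(D-1)(1+H^2)\}$. Apply Theorem 2 with $d=D-1$, $R_0=\zeta$ and $\eta$ small. Its failure event contributes at most $mT^{-2}$.

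For Corollary 5, we have $m^d-m\le T-m$ for large $T$. Theorem 3 with $r'=1$ and $K=m$ gives the lower bound.

For the upper bound, take $R_0=\sup\zeta$ if $\zeta$ is bounded, and $R_0=3$ otherwise. Then $\mathcal N=T^{o(1)}$, so Theorem 2 leaves $T^{1/(d+1)+o(1)}=o(m)$ exceptions, each with loss at most $6$. Project the outputs onto the ball of radius $\zeta\sigma$. This increases no inlier's loss and bounds the contribution of the failure event by $4\zeta^2T^{-2}=o(1)$. Let $T\to\infty$ and then $\eta\downarrow0$. ∎

### A.5 Proof of Proposition 6

Use the construction of Section A.3 on the grid $[m_1]\times[m_2]$, with $H=0$ and no additional inliers. A scenario in direction $l$ has $m_l$ inliers. By (7), on $\Omega_0$,
$$
\sqrt{\ell_{t,1}}+\sqrt{\ell_{t,2}}\ge\|\nu_{1,t_1}-\nu_{2,t_2}\|/\sigma\ge\sqrt{2\omega}-o(1).
$$
For a uniform grid point $t$, we have $\mathcal R_l\ge\mathbb E[\ell_{t,l}\mathbf 1_{\Omega_0}]$. Apply Minkowski's inequality and let $\omega\uparrow1$. ∎

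## Appendix B: Supplementary Lemmas

**Lemma 7.** Let Assumptions 1–3 hold, and let $\mu_t$ be nonrandom vectors with $\|\beta^{(t)*}/\sigma-\mu_t\|\le R_0+H$. For large $T$, with probability at least $1-T^{-2}$, inequality (2) holds with $G=S$, and every $t\in S$ satisfies
$$
\big|\|z_t\|^2-1\big|\le\eta,\qquad
|\langle z_t,\beta^{(t)*}/\sigma-\mu_t\rangle|\le\eta,\qquad
\operatorname{dist}^2(b_t,V)\le s^2 .
$$

*Proof.* Let $X_t$ be the design of task $t$ and $\widehat\Sigma^{(t)}=X_t^\top X_t/n$. By Theorem 6.5 of Wainwright (2019) and a union bound, with probability at least $1-T^{-3}$,
$$
\max_{t\in S}\|\widehat\Sigma^{(t)}-\Sigma^{(t)}\|_{\rm op}\lesssim\sqrt{(p+\log T)/n}=o(1).
$$
Condition on such designs. Then $z_t=B_t\epsilon^{(t)}$ with $B_t=\sigma^{-1}(X_t^\top X_t)^{-1}X_t^\top$, and
$$
\|B_t\|_F^2=1+o(1),\qquad \|B_t\|_{\rm op}^2\lesssim1/p,\qquad \|B_t^\top B_t\|_F^2\lesssim1/p .
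$$
The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$
\mathbb P\big(\big|\|z_t\|^2-\|B_t\|_F^2\big|>x\big)
\le2\exp\left\{-c\left(\frac{x^2}{\|B_t^\top B_t\|_F^2}\wedge\frac{x}{\|B_t\|_{\rm op}^2}\right)\right\}.
$$
Hence $\|z_t\|^2=1+o(1)$ uniformly, with probability at least $1-T^{-3}$.

For a vector $v$ independent of $\epsilon^{(t)}$, the sub-Gaussian tail bound gives $|\langle z_t,v\rangle|\lesssim\|v\|\sqrt{\log T/p}$ with probability at least $1-T^{-6}$. Apply it to $\beta^{(t)*}/\sigma-\mu_t$, to $(I-P_V)\beta^{(t)*}/\sigma$, and to every $z_{t'}$ with $t'\ne t$. The three displayed claims follow, because
$$
\operatorname{dist}^2(b_t,V)\le\|z_t+(I-P_V)\beta^{(t)*}/\sigma\|^2\le1+H^2+o(1).
$$

Finally, the Gram matrix of the tensors $z_t^{\otimes2q}$ has diagonal entries at most $4^q$. By Assumption 3, its off-diagonal entries are at most $(C\log T/p)^q\le1/T$ for large $T$. Its operator norm is thus at most $4^q+1$. Pairing these tensors with $v^{\otimes2q}$ proves (2). ∎

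**Lemma 8.** Let $L$ be a degree-$D$ pseudo-expectation on the ball with center $b$ and radius $\rho$.

(i) If $\Psi$ is a vector of polynomials of degree at most $D/2$, then $\|L[\Psi]\|^2\le L\|\Psi\|^2$. In particular, $\|L[w]-b\|\le\rho$.

(ii) If $2q\le D$, then $L[\langle z,w\rangle^{2q}]\ge\langle z,L[w]\rangle^{2q}$ for every $z$.

(iii) If $P$ is an orthogonal projector and $f$ is a sum of squares of degree at most $D-2$, then $L[\|Pw\|^2f]\le2(\rho^2+\|b\|^2)L[f]$.

*Proof.* For (i), expand $L\|\Psi-L[\Psi]\|^2\ge0$, and then take $\Psi=w-b$.

For (ii), put $x_0=\langle z,L[w]\rangle$. The univariate polynomial $x^{2q}-x_0^{2q}-2qx_0^{2q-1}(x-x_0)$ is nonnegative by convexity, so it is a sum of squares. Substitute $x=\langle z,w\rangle$ and apply $L$.

For (iii), multiply the identity
$$
2(\rho^2+\|b\|^2)-\|Pw\|^2=2(\rho^2-\|w-b\|^2)+\|w-2b\|^2+\|(I-P)w\|^2
$$
by $f$ and apply $L$. ∎
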